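# Exact Incentive Compatibility in a Deterministic High-Dimensional Combinatorial Auction

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic combinatorial auction that is exactly incentive-compatible and obtains a \(1-\epsilon\) fraction of the optimal welfare for buyers with arbitrary valuations. It posts item prices and runs in polynomial time with demand queries. With \(n\) buyers and \(m\) items, it requires \(O(\sqrt n\,\log^2(mn/\epsilon)/\epsilon^4)\) copies of each item. When supply is proportional to the number of buyers, a supply polylogarithmic in \(m\) is therefore enough. The same design applies to nonlinear prices, where it leads to a characterization. A price structure admits a deterministic, incentive-compatible auction that approximately clears large markets with boundedly many queries if and only if it is online learnable. This covers every bounded kernel. For the remaining price structures, the task is impossible even when incentives are ignored.

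## Introduction

An auction that posts prices is incentive-compatible when no buyer can influence the prices it faces. Efficiency, on the other hand, requires prices that respond to everyone's demand. The Vickrey-Clarke-Groves (VCG) mechanism meets both requirements, but it relies on exact optimization, which takes exponential communication for general valuations (Nisan and Segal 2006). Lahaie (2010) proposed a different route through stability. Regularized kernel prices change little when a buyer is removed, and this bounds the gain from misreporting by \(2(n-1)\kappa^2/\lambda\), where \(\kappa\) bounds the feature norms and \(\lambda\) weights the regularizer. The bound does not involve the dimension of the price space, but the incentives are only approximate. That paper ends by asking for complexity measures that capture the economic properties of a price structure.

When items come in many copies, exact incentives can be obtained by randomizing. Lavi and Swamy (2011) achieve nearly optimal welfare with logarithmic supply, with truthfulness in expectation. Much less is known about deterministic auctions; see Eliaz and Gonen (2026) for a recent account. For general valuations, the auction of Bartal, Gonen, and Nisan (2003) has an approximation ratio that is at best logarithmic in \(m\). With \(B\) copies of each item, selling only the grand bundle gives the ratio \(n/B\). Azar, Gamzu, and Gutner (2007) approach the ratio \(e/(e-1)\) for single-minded buyers, and show that a natural family of algorithms containing theirs cannot give an approximation scheme. Krysta, Telelis, and Ventre (2015) give approximation schemes for restricted valuations when \(m\) is constant.

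In this work we obtain exact incentives and nearly optimal welfare with no randomization and almost no dependence on dimension. Our main result (Theorem 1) is a deterministic, incentive-compatible approximation scheme for arbitrary valuations, provided that
\[
B\ \ge\ C\,\sqrt n\,\log^2(2mn/\epsilon)/\epsilon^4
\]
for an absolute constant \(C\). It respects the supply on every input. Our second result (Theorem 2) addresses Lahaie's closing question. For an arbitrary price structure, the measure that decides whether such auctions can clear large markets is the sequential fat-shattering dimension.

Stability alone does not give these results. One can offer each buyer the prices computed in its absence, but demand is discontinuous, and nearly indifferent buyers may all crowd onto one item. We instead split the buyers into blocks and *rehearse* an online allocation in many orders, keeping the order inside each block fixed. Averaging the rehearsals gives each buyer a fractional *target*. Each block then holds its own sale, in which prices react to the gap between earlier buyers' purchases and their targets. A buyer can influence its own target and the targets in other blocks, but none of these enters its own prices.

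Several ingredients come from earlier work. The rehearsals are a variant of pricing algorithms for random-order packing (Agrawal and Devanur 2015; Gupta and Molinaro 2016). The price rule in the sale, and its welfare analysis, adapt the exponential pricing of Ghuge, Singla, and Wang (2025), who track consumption estimated from samples. Tracking of this kind goes back to Blackwell (1956). Scaling prices by the highest competing value is due to Bartal, Gonen, and Nisan (2003). Abernethy, Lahaie, and Telgarsky (2016) use online learning to relate price structure to the speed of an auction, and Aggarwal et al. (2005) derandomize digital-goods auctions by other means. What is new here is the block construction, which turns a deterministic average of simulated allocations into an integral allocation with exact incentives.

We begin with the model and the auction. We then prove that the auction is incentive-compatible, feasible, and nearly efficient. A further section treats general price structures, and the last section discusses the limits of the results.

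## The Model

There are \(n\) buyers and \(m\) items, with \(B_j\ge B\) copies of item \(j\). The set of bundles is \(X=\{0,1\}^m\). Buyer \(i\) has an arbitrary value function \(v_i:X\to\mathbb R_+\) with \(v_i(\emptyset)=0\). Let \(\bar v_i=\max_x v_i(x)\) and \(V=\max_i\bar v_i\).

Define \(\phi_j(x)=Bx_j/B_j\). An allocation \(y=(y_1,\dots,y_n)\) is *feasible* if \(\sum_i\phi_j(y_i)\le B\) for all \(j\). We use only that \(X\) is finite, \(\phi(x)\in[0,1]^m\), and \(\phi(\emptyset)=0\). The results therefore also cover other packing problems, such as routing.

A *lottery* is a probability distribution over bundles, and functions on bundles extend to lotteries by taking expectations. Lotteries are an accounting device here, and the auction never samples from one. Our benchmark is the fractional optimum
\[
\mathrm{OPT}=\max\Big\{\sum_i v_i(\mu_i)\ :\ \mu_i\text{ lotteries},\ \ \sum_i\phi_j(\mu_i)\le B\text{ for all }j\Big\}.
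\]
It is at least the welfare of every feasible allocation. In particular, \(\mathrm{OPT}\ge V\).

**Prices** A vector \(p\in\mathbb R^m_+\) prices bundle \(x\) at \(p(x)=\langle p,\phi(x)\rangle\). We write \(|p|=\sum_jp_j\), so that \(p(x)\le|p|\). A *demand query* to buyer \(i\) at prices \(p\) returns a bundle maximizing \(v_i(x)-p(x)\), together with its value. Ties are broken by a fixed rule that favors \(\emptyset\). The demanded bundle \(x\) satisfies
\[
v_i(x)-v_i(\mu)\ \ge\ p(x)-p(\mu)\qquad\text{for every lottery }\mu. \tag{1}
\]
Taking \(\mu=\emptyset\) gives \(p(x)\le v_i(x)\).

**Payments** An auction maps reported value functions, which it accesses through queries, to an allocation and payments. It is *incentive-compatible* if a truthful report maximizes each buyer's value minus payment, whatever the others report. This holds whenever each buyer receives its demanded bundle, and pays the posted price, at prices that do not depend on its report. Truthful buyers then also have nonnegative surplus.

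## The Auction

Fix a rational \(\epsilon\in(0,1]\), and set \(\delta=\epsilon/20\) and \(\Lambda=\lceil2\ln(mn/\delta)\rceil\). We assume that
\[
B\ \ge\ 4\sqrt n\,\Lambda^2/\delta^4. \tag{2}
\]
We also assume \(B<n\), since otherwise every buyer can have its favorite bundle for free.

**Blocks** Partition the buyers by index into \(K=\lfloor\delta^2B/\Lambda\rfloor\) blocks, each of size at most \(s=\lceil n/K\rceil\). Since \(\delta^2B/(2\Lambda)\le K\le n\), condition (2) gives
\[
s\ \le\ \frac{4n\Lambda}{\delta^2B}\ \le\ \frac{\delta^5B}{4\Lambda^3}. \tag{3}
\]
The members of a block are always visited in increasing order of index.

Let \(L\) be the least power of two with \(L\ge\Lambda/\delta^2\). A *schedule* \(\sigma\) assigns each block to one of \(L\) periods. The auction uses a fixed list \(\mathcal S\) of schedules, constructed in Lemma 1 without reference to the reports. Define the budget per period and the step size by
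\[
b=(1-8\delta)B/L,\qquad \eta=\delta/b.
\]
We have \(1\le b\le n\), so \(\eta\le\delta\).

A *run at scale* \(U\ge0\) consists of the two phases below. Both use the starting vector \(p^0\), each of whose coordinates is \(\delta^2U/(mn)\).

**Rehearsals** For each \(\sigma\in\mathcal S\), start from \(p=p^0\) and do the following for \(\ell=1,\dots,L\).

1. Visit the blocks assigned to period \(\ell\) in index order. When buyer \(i\) is visited, record its demand \(x_i^\sigma\) at the current prices, and multiply each \(p_j\) by \(1+\eta\,\phi_j(x_i^\sigma)\).
2. At the end of the period, multiply all prices by \(1-\delta\).

Nothing is sold in this phase. The *target* \(\tau_i\) of buyer \(i\) is the distribution of \(x_i^\sigma\) for \(\sigma\) uniform in \(\mathcal S\).

**Sale** Each block starts separately from \(p=p^0\). When buyer \(i\) is visited, record the current prices as \(p^{i,U}\) and its demand at these prices as \(y_i^U\). Then update
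\[
p_j\ \leftarrow\ p_j\,\big(1+\delta\,[\phi_j(y_i^U)-\phi_j(\tau_i)]\big)\qquad\text{for all }j.
\]

Let \(U_h=\max_{i\ne h}\bar v_i\). The auction gives buyer \(h\) the bundle \(y_h^{U_h}\) and charges its price under \(p^{h,U_h}\).

**Computation** The values \(\bar v_i\) are found by querying at zero prices. All buyers but at most one have \(U_h=V\), so two runs determine the allocation and all payments. Each run makes \(n(|\mathcal S|+1)\) queries. Every price is the starting price times at most \(n+L\) rational factors of polynomial length, so exact arithmetic takes polynomial time.

## Incentive Compatibility and Efficiency

**Stability** The prices offered to a buyer are stable in the strongest sense: its report has no effect on them.

**Proposition 1** *The vector \(p^{h,U_h}\) does not depend on the report of buyer \(h\). Hence the auction is incentive-compatible.*

*Proof.* The scale \(U_h\) does not depend on that report, so consider the run at this scale. Let \(i<h\) be in the same block as \(h\). Every rehearsal visits \(i\) before \(h\). Thus each \(x_i^\sigma\), and with them \(\tau_i\), is independent of the report of \(h\). The vector \(p^{h,U_h}\) is determined by \(U_h\) and by the reports and targets of these buyers \(i\). □

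For the rest of the section, \(v_i\) denotes the reported value function. If \(V=0\), every buyer receives \(\emptyset\), so assume \(V>0\).

In either phase, a buyer \(i\) who demands \(x\) multiplies \(p_j\) by at most \(1+\delta\phi_j(x)\). Its visit therefore changes prices from \(p\) to some \(p'\) with
\[
|p'|\ \le\ |p|+\delta p(x)\ \le\ |p|+\delta v_i(x). \tag{4}
\]
At scale \(V\), it follows that \(|p|\le\delta^2V/n+\delta nV\le nV\) at all times. Consequently, in both phases of that run,
\[
p_j/p^0_j\ \le\ mn^2/\delta^2\ \le\ e^\Lambda. \tag{5}
\]

**Schedules** A schedule *balances* the lotteries \(\mu_1,\dots,\mu_n\) if, for every period and every item \(j\), the sum of \(\phi_j(\mu_i)\) over the buyers in that period is at most \(b\).

We use the small-bias spaces of Naor and Naor (1993). For any \(N\) and \(\beta>0\), one can construct, in time polynomial in \(N/\beta\), a list of strings in \(\{-1,1\}^N\) over which every nonempty product of distinct coordinates has mean at most \(\beta\) in absolute value.

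**Lemma 1** *A list \(\mathcal S\) with the following property can be constructed in time polynomial in \(n\), \(m\), and \(1/\epsilon\). Any lotteries with \(\sum_i\phi_j(\mu_i)\le(1-9\delta)B\) for all \(j\) are balanced by at least a \(1-\delta\) fraction of \(\mathcal S\).*

*Proof.* Let \(R=\Lambda/\delta\ge120\), and note that \(L/\delta\le R^3\). Let \(k\) be the least even integer with \(R^{k/2}\ge4mR^3\). Then \(R^{k/2}<4mR^4\) and \(k\le8+\tfrac12\ln(4m)\le2\Lambda\). Put \(\beta=1/(2mR^{3k+3})\), so that \(1/\beta\) is polynomial in \(m\) and \(R\). Encode a schedule by \(\log_2L\) signs per block, and let \(\mathcal S\) be a space with bias \(\beta\).

Let \(M=B/(sL)\). By (3), \(M\ge2\Lambda^2/\delta^3\), so
\[
k/(\delta^2M)\ \le\ 1/R. \tag{6}
\]
Fix an item \(j\) and a period \(\ell\). For each block \(g\), let \(w_g=\frac1s\sum_{i\in g}\phi_j(\mu_i)\). Then \(w_g\in[0,1]\) and \(\sum_gw_g\le(1-9\delta)LM\). Define
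\[
D=\sum_g w_g\big(\mathbf 1[\sigma(g)=\ell]-1/L\big).
\]
The load on \(j\) in period \(\ell\) is at most \(sD+(1-9\delta)B/L\). It can exceed \(b\) only if \(D>\delta M\).

Suppose first that \(\sigma\) is uniform over all schedules. The inequality \(e^u\le1+u+u^2\) for \(|u|\le1\), together with independence, gives \(\mathbb E\,e^{\lambda D}\le e^{\lambda^2M}\) for \(|\lambda|\le1\). For \(\lambda>0\) we also have
\[
D^k\le\big(k/(e\lambda)\big)^k\,(e^{\lambda D}+e^{-\lambda D}).
\]
Choosing \(\lambda=\sqrt{k/M}\le1\) gives \(\mathbb E\,D^k\le2(kM)^{k/2}\).

Now write \(D\) as a multilinear polynomial in the signs. Each term \(\mathbf 1[\sigma(g)=\ell]-1/L\) has \(L-1\) nonzero coefficients, all of absolute value \(1/L\). The absolute coefficients of \(D\) thus sum to at most \(LM\), and those of \(D^k\) to at most \((LM)^k\). Passing to \(\mathcal S\) therefore changes \(\mathbb E\,D^k\) by at most \(\beta(LM)^k\). By Markov's inequality and (6),
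\[
\Pr_{\sigma\in\mathcal S}[D>\delta M]\ \le\ 2R^{-k/2}+\beta(L/\delta)^k\ \le\ \frac1{mR^3}\ \le\ \frac{\delta}{mL}.
\]
A union bound over items and periods finishes the proof. □

**Targets** Every rehearsal respects the supply, and most rehearsals are nearly efficient. The targets inherit both properties.

**Proposition 2** *In the run at scale \(V\), the targets satisfy*
\[
\sum_i\phi_j(\tau_i)\le(1+4\delta)(1-8\delta)B\ \text{ for all }j,\qquad \sum_iv_i(\tau_i)\ge(1-11\delta)\,\mathrm{OPT}.
\]

*Proof.* Fix a schedule \(\sigma\) and an item \(j\), and let \(A=\sum_i\phi_j(x^\sigma_i)\). Since \(1+\eta u\ge(1+\eta)^u\) for \(u\in[0,1]\), inequality (5) gives \((1+\eta)^A(1-\delta)^L\le e^\Lambda\). Take logarithms and use \(\ln(1+\eta)\ge\eta/(1+\delta)\) and \(\Lambda\le\delta^2L\). This yields
\[
A\ \le\ \frac{1+\delta}{\eta}\Big(\delta^2L+\frac{\delta L}{1-\delta}\Big)\ \le\ (1+4\delta)\,bL,
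\]
because \(\delta\le1/20\). Averaging over \(\mathcal S\) proves the first claim.

For the second claim, take optimal lotteries and mix each with \(\emptyset\), giving \(\emptyset\) weight \(9\delta\). The resulting lotteries \(\mu_i\) have total value \((1-9\delta)\mathrm{OPT}\) and satisfy the hypothesis of Lemma 1. Consider a schedule \(\sigma\) that balances them. Let \(p^i\) be the prices seen by buyer \(i\), and let \(\bar p^\ell\) be the prices just before the discount in period \(\ell\). Prices do not fall within a period, so
\[
\sum_ip^i(\mu_i)\ \le\ b\sum_\ell|\bar p^\ell|.
\]
The final prices have a nonnegative sum, which means that
\[
|p^0|+\eta\sum_ip^i(x_i^\sigma)-\delta\sum_\ell|\bar p^\ell|\ \ge\ 0.
\]
Since \(b=\delta/\eta\), these two inequalities and (1) give
\[
\sum_i\big[v_i(x_i^\sigma)-v_i(\mu_i)\big]\ \ge\ \sum_i\big[p^i(x_i^\sigma)-p^i(\mu_i)\big]\ \ge\ -\frac{|p^0|}{\eta}\ =\ -\frac{\delta bV}{n}\ \ge\ -\delta V.
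\]
Hence at least a \(1-\delta\) fraction of the rehearsals have welfare at least \((1-10\delta)\mathrm{OPT}\). The others have nonnegative welfare, and averaging proves the claim. □

**Tracking** A target enters the sale only after its buyer has chosen. Even so, the purchases of each block stay close to its targets in aggregate, in the following sense.

**Proposition 3** *In the run at scale \(V\), the sale satisfies*
\[
\sum_i\phi_j(y^V_i)\le(1-\delta)B\ \text{ for all }j,\qquad \sum_iv_i(y^V_i)\ge(1-12\delta)\,\mathrm{OPT}.
\]

*Proof.* Write \(y_i=y_i^V\). For \(u,a\in[0,1]\) we have
\[
\ln\big(1+\delta(u-a)\big)\ \ge\ \delta(u-a)-\delta^2(u-a)^2\ \ge\ \delta\big[(1-\delta)u-(1+\delta)a\big].
\]
Apply this with \(u=\phi_j(y_i)\) and \(a=\phi_j(\tau_i)\). By (5), the left sides sum to at most \(\Lambda\) within each block. Adding over the \(K\) blocks gives
\[
(1-\delta)\sum_i\phi_j(y_i)\ \le\ (1+\delta)\sum_i\phi_j(\tau_i)+\frac{K\Lambda}{\delta}\ \le\ (1-3\delta)B+\delta B.
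\]
The second inequality uses Proposition 2 and the definition of \(K\). The first claim follows because \(1-2\delta\le(1-\delta)^2\).

Next, if buyer \(i\) changes the prices from \(p\) to \(p'\), then by (1),
\[
|p'|-|p|\ =\ \delta\,[p(y_i)-p(\tau_i)]\ \le\ \delta\,[v_i(y_i)-v_i(\tau_i)].
\]
Within a block, the left sides telescope to at least \(-|p^0|\). The welfare of the sale therefore falls short of that of the targets by at most \(K|p^0|/\delta\le\delta V\). Proposition 2 now gives the second claim. □

It remains to account for the one buyer whose scale may differ from \(V\).

**Theorem 1** *Under condition (2), the auction is deterministic and incentive-compatible for arbitrary valuations. It charges nonnegative item prices and runs in time polynomial in \(n\), \(m\), and \(1/\epsilon\) with demand queries. On every profile of reports, its allocation is feasible and has welfare at least \((1-\epsilon)\,\mathrm{OPT}\).*

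*Proof.* Proposition 1 and Lemma 1 give the claims about incentives and running time. Choose \(h\) with \(\bar v_h=V\). Every buyer \(i\ne h\) receives \(y_i^V\). By Proposition 3, the load on each item is at most \((1-\delta)B+1\le B\).

Buyer \(h\) faces the prices \(p=p^{h,U_h}\). Fewer than \(s\le B\) buyers precede it in its block. Any bundles for these buyers are jointly feasible, and so have total value at most \(\mathrm{OPT}\). Inequality (4) then gives
\[
|p|\ \le\ \delta^2V+\delta\,\mathrm{OPT}\ \le\ 2\delta\,\mathrm{OPT}.
\]
Buyer \(h\) could buy its favorite bundle, so the bundle it chooses has value at least \(V-|p|\ge v_h(y_h^V)-2\delta\,\mathrm{OPT}\). By Proposition 3, the total welfare is at least \((1-14\delta)\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}\). □

## Price Structures

We now determine which price structures admit an auction of this kind. Let \(\mathcal X\) be any set of bundles containing \(\emptyset\). A *price structure* is a nonempty, convex, pointwise closed set \(\mathcal P=-\mathcal P\) of functions \(p:\mathcal X\to[-1,1]\) with \(p(\emptyset)=0\). We identify a bundle with the lottery concentrated on it. For a finite signed combination \(g\) of bundles, put
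\[
\|g\|=\sup_{p\in\mathcal P}p(g).
\]
For a kernel with \(\kappa\le1\), take \(\mathcal P\) to be the unit ball of its price space. Then \(\|\cdot\|\) is length in feature space.

**Markets** A *market* consists of a finite set \(X\subseteq\mathcal X\) containing \(\emptyset\), value functions \(v_1,\dots,v_n:X\to[0,1]\) vanishing at \(\emptyset\), and a nonstrategic seller. The seller has a compact convex set \(Z\ni\emptyset\) of lotteries over \(X\), representing supply per buyer. It also has a continuous convex cost \(c:Z\to[0,1]\) with \(c(\emptyset)=0\). A seller with a fixed stock is the case where \(c=0\) and \(Z\) is the convex hull of the empirical distributions of feasible allocations.

The auctioneer knows \(X\) and learns the rest through queries. A demand query to buyer \(i\) returns \(y_i(p)\) and its value, as before. A *supply query* returns some \(z(p)\in Z\) maximizing \(p(z)-c(z)\), chosen by a fixed rule, together with its cost.

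For lotteries \(\mu=(\mu_1,\dots,\mu_n)\), write \(\bar\mu\) for their average. The *welfare* of \((\mu,z)\) is \(\frac1n\sum_iv_i(\mu_i)-c(z)\). Let \(w^*\in[0,1]\) be its maximum subject to \(\bar\mu=z\in Z\). An allocation \(y\) and a supply \(z\in Z\) are *\(\epsilon\)-clearing* if their welfare is at least \(w^*-\epsilon\) and \(\|\bar y-z\|\le\epsilon\).

**Learnability** Consider a complete binary tree in which each node \(u\) carries a bundle \(x_u\) and a number \(\omega_u\), and has a high and a low exit. The tree is *\(\alpha\)-shattered* if, for every path, some \(p\in\mathcal P\) satisfies \(p(x_u)\ge\omega_u+\alpha\) where the path exits high and \(p(x_u)\le\omega_u-\alpha\) where it exits low. The structure \(\mathcal P\) is *online learnable* if, for each \(\alpha>0\), such trees have bounded depth. In other words, its sequential fat-shattering dimension is finite at every scale.

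Rakhlin, Sridharan, and Tewari (2015) prove that such a class has sequential Rademacher complexity \(o(T)\) over \(T\) rounds, and that minimax regret is at most twice this complexity. We apply this to gains \(p(g)\), where \(g\) is a difference of two lotteries. By convexity it suffices to consider differences of two bundles, so the complexity at most doubles. The gains are linear and \(\mathcal P\) is convex, so a randomized learner can be replaced by its mean.

Thus there is a function \(r(T)=o(T)\) with the following property. On every finite \(X\), some deterministic learner chooses \(p_t\in\mathcal P\) from \(g_1,\dots,g_{t-1}\) and guarantees
\[
\sum_{t=1}^Tp_t(g_t)\ \ge\ \Big\|\sum_{t=1}^Tg_t\Big\|-r(T). \tag{7}
\]
Padding with zeros extends this to shorter sequences.

**Theorem 2** *For a price structure \(\mathcal P\), the following are equivalent.*

*(a) \(\mathcal P\) is online learnable.*

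*(b) For every \(\epsilon\in(0,1]\) there are \(W\) and a polynomial \(Q\) such that, for all sufficiently large \(n\), a deterministic incentive-compatible auction finds an \(\epsilon\)-clearing outcome in every market with \(n\) buyers. It makes at most \(Q(n)\) queries, and all prices that it queries or charges lie in \(W\mathcal P\).*

*(c) For every \(\epsilon\in(0,1]\) there are \(W\), \(n\), and \(Q\) such that some deterministic procedure, not necessarily incentive-compatible, finds an \(\epsilon\)-clearing outcome in every market with \(n\) buyers, using at most \(Q\) queries at prices in \(W\mathcal P\).*

*Proof.* Clearly (b) implies (c).

*(a) implies (b).* Let \(W=2/\epsilon\), and multiply the learner's prices by \(W\). Choose \(T\) so that \(\rho=Wr(T)/T\le\epsilon/6\), and let \(n\ge2(1+2W)T^2/\epsilon\).

Hold one rehearsal for each sequence of buyers \((i_1,\dots,i_T)\). In step \(t\), the learner proposes \(p_t\) and receives \(g_t=y_{i_t}(p_t)-z(p_t)\). Let \(\mathbb E\) denote the average over all sequences and all \(t\le T\). Let \(\mu_i\) be the resulting distribution of \(y_i(p_t)\), and let \(z=\mathbb E\,z(p_t)\). For any lotteries \(\nu\), define
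\[
F(\nu)=\frac1n\sum_iv_i(\nu_i)-c(z)-W\|\bar\nu-z\|.
\]
Since \(i_t\) is uniform given \(p_t\), we have \(\mathbb E\,g_t=\bar\mu-z\). Compare each buyer's demand and the seller's supply with a solution attaining \(w^*\). The price terms of that solution cancel, so convexity of \(c\) gives
\[
\frac1n\sum_iv_i(\mu_i)-c(z)\ \ge\ w^*+\mathbb E\,p_t(g_t)\ \ge\ w^*+W\|\bar\mu-z\|-\rho.
\]
The second inequality follows from (7) and convexity of \(\|\cdot\|\). Hence \(F(\mu)\ge w^*-\rho\).

Partition the buyers into \(\lceil n/T\rceil\) blocks of size at most \(T\). Define the target \(\tau_i\) like \(\mu_i\), but using only sequences that avoid the block of \(i\). This discards at most a \(T^2/n\) fraction of the sequences, so \(\tau_i\) and \(\mu_i\) are within \(T^2/n\) in total variation. Therefore
\[
F(\tau)\ \ge\ F(\mu)-(1+2W)T^2/n\ \ge\ w^*-\rho-\epsilon/2.
\]

For the sale, start a fresh learner in each block. Buyer \(i\) buys its demanded bundle \(y_i\) at the learner's current prices, after which the learner receives \(y_i-\tau_i\). The target \(\tau_i\) depends on no report in its block except that of \(i\). No buyer can therefore influence its own prices, and the auction is incentive-compatible.

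Apply (1) and (7) in each block, and use the triangle inequality. There are at most \(2n/T\) blocks, so
\[
\frac1n\sum_i\big[v_i(y_i)-v_i(\tau_i)\big]\ \ge\ W\|\bar y-\bar\tau\|-2\rho.
\]
It follows that \(F(y)\ge F(\tau)-2\rho\ge w^*-\epsilon\), which gives the required welfare for \((y,z)\). Welfare is at most \(1\) and \(w^*\ge0\), so also \(\|\bar y-z\|\le(1+\epsilon)/W\le\epsilon\). The auction makes \(O(Tn^T)\) queries.

*(c) implies (a).* Suppose that \(\alpha\)-shattered trees of every depth exist. We use the following Ramsey property, which follows by induction from its two-color case (Alon et al. 2019). If the nodes of a complete binary tree of depth \(kd\) receive \(k\) colors, then some nodes of one color form a complete tree of depth \(d\) under the inherited high and low descendant relations. Such a subtree of a shattered tree is shattered.

Coloring by \(\omega_u\in[-1,1]\), we obtain arbitrarily deep trees in which all the \(\omega_u\) lie within \(\alpha/2\) of one number \(\omega\). High exits then give \(p(x_u)\ge\omega+\alpha/2\), and low exits give \(p(x_u)\le\omega-\alpha/2\). Since \(\mathcal P=-\mathcal P\), we may assume \(\omega\ge0\). Both exits are realizable at every node, so the bundles on any path are distinct and different from \(\emptyset\).

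Fix \(\epsilon<\alpha/22\), take the procedure given by (c), and put \(\theta=\epsilon/(Q+1)\). Let \(X\) consist of \(\emptyset\) and the bundles of a tree as above. Choose the tree deep enough that the construction below leaves depth greater than \(n+1/\epsilon\). All buyers share a value function \(v\), initially zero. The seller may supply any lottery. Its cost is linear, and is initially \(1\) on each bundle other than \(\emptyset\).

When the \(t\)-th query is made at prices \(p\), pass to a subtree on which \(p\) varies by less than \(\theta\). This needs only \(O(1+W/\theta)\) colors. Let \(a_t\) be the bundle at its root, and \(b_t\) the bundle at the root's high child. Set
\[
v(a_t)=1-t\theta,\qquad c(b_t)=t\theta.
\]
Answer the query using the current \(v\) and \(c\), and keep only the subtree on the low side of \(b_t\).

When the procedure outputs \((y,z)\), the remaining tree contains a bundle \(x^*\) that is given to no buyer and has mass at most \(\epsilon\) under \(z\). Set \(v(x^*)=1-\epsilon\) and \(c(x^*)=\epsilon\).

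All answers are correct for the final market. Indeed, a bundle modified after query \(t\) has value at most \(1-(t+1)\theta\) and cost at least \((t+1)\theta\), both before and after the change. Its price in that query differs from those of \(a_t\) and \(b_t\) by less than \(\theta\). The buyers thus strictly prefer \(a_t\) to it, and the seller strictly prefers \(b_t\).

Trading \(x^*\) shows that \(w^*\ge1-2\epsilon\), so \((y,z)\) has welfare at least \(1-3\epsilon\). Hence \(\bar y\) puts mass at least \(1-3\epsilon\) on the bundles \(a_t\). Also \(c(z)\le3\epsilon\), so \(z\) puts mass at least \(1-4\epsilon\) on \(\emptyset\) and the bundles \(b_t\). By shattering, some \(f\in\mathcal P\) is at least \(\omega+\alpha/2\) on every \(a_t\) and at most \(\omega\) on every \(b_t\). Since \(f(\emptyset)=0\le\omega\),
\[
\|\bar y-z\|\ \ge\ f(\bar y)-f(z)\ \ge\ (\omega+\alpha/2-6\epsilon)-(\omega+4\epsilon)\ >\ \epsilon.
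\]
This contradicts (c). □

## Discussion

The factor \(\sqrt n\) in Theorem 1 comes from two opposing requirements. Blocks must be small compared with \(B\), so that a schedule can spread their demand evenly. They must also be few compared with \(B\), because each may overshoot its targets by about \(\Lambda/\delta\) copies. When \(n=O(B)\) and \(\epsilon\) is fixed, both requirements are met with supply \(O(\log^4m)\). We have not shown that polylogarithmic supply suffices for every \(n\), as it does with randomization, and this is the main question left open. We have also made no attempt to optimize the constants or the power of \(\epsilon\).

Theorem 2 says that exact deterministic incentives place no further restriction on the price structure. Any structure that permits price discovery with boundedly many queries also permits an incentive-compatible auction. Every bounded kernel qualifies, whatever its dimension, because online gradient descent has regret \(O(\sqrt T)\). Statistical learnability is not enough. The closed symmetric convex hull of the threshold functions on an infinite ordered set is learnable from samples, but not online.

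The generality of Theorem 2 has a cost. It balances supply and demand only approximately, it bounds queries rather than running time, and the degree of its polynomial depends on \(\epsilon\). Finally, both of our auctions offer different prices to different buyers. It would be interesting to know how close to anonymous these prices can be made.

## References

Abernethy, J.; Lahaie, S.; and Telgarsky, M. 2016. Rate of price discovery in iterative combinatorial auctions. In *Proc. EC*.

Aggarwal, G.; Fiat, A.; Goldberg, A. V.; Hartline, J. D.; Immorlica, N.; and Sudan, M. 2005. Derandomization of auctions. In *Proc. STOC*.

Agrawal, S., and Devanur, N. R. 2015. Fast algorithms for online stochastic convex programming. In *Proc. SODA*.

Alon, N.; Livni, R.; Malliaris, M.; and Moran, S. 2019. Private PAC learning implies finite Littlestone dimension. In *Proc. STOC*.

Azar, Y.; Gamzu, I.; and Gutner, S. 2007. Truthful unsplittable flow for large capacity networks. In *Proc. SPAA*.

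Bartal, Y.; Gonen, R.; and Nisan, N. 2003. Incentive compatible multi unit combinatorial auctions. In *Proc. TARK*.

Blackwell, D. 1956. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6(1).

Eliaz, L., and Gonen, R. 2026. One agent short of truthful: Near-optimal multi-minded combinatorial auctions beyond VCG. arXiv:2612.35962.

Ghuge, R.; Singla, S.; and Wang, Y. 2025. Single-sample and robust online resource allocation. arXiv:2505.02963.

Gupta, A., and Molinaro, M. 2016. How the experts algorithm can help solve LPs online. *Mathematics of Operations Research* 41(4).

Krysta, P.; Telelis, O.; and Ventre, C. 2015. Mechanisms for multi-unit combinatorial auctions with a few distinct goods. *Journal of Artificial Intelligence Research* 53.

Lahaie, S. 2010. Stability and incentive compatibility in a kernel-based combinatorial auction. In *Proc. AAAI*.

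Lavi, R., and Swamy, C. 2011. Truthful and near-optimal mechanism design via linear programming. *Journal of the ACM* 58(6).

Naor, J., and Naor, M. 1993. Small-bias probability spaces: Efficient constructions and applications. *SIAM Journal on Computing* 22(4).

Nisan, N., and Segal, I. 2006. The communication requirements of efficient allocations and supporting prices. *Journal of Economic Theory* 129(1).

Rakhlin, A.; Sridharan, K.; and Tewari, A. 2015. Online learning via sequential complexities. *Journal of Machine Learning Research* 16.
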